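# Predictive Forgetting: Stable Block-wise Identifiability under Inexact Future Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2026) prove that a video representation trained to predict future chunks identifies the latent state up to a diffeomorphism. Their theorem requires zero loss, a full-rank encoder, and a learned model that sends distinct representations to distinct predictions. We prove a stable version that needs none of these. Let the encoder and heads be Lipschitz, and let the representation be no wider than the $n$-dimensional state. Under regularity conditions on the true process, an alignment loss $\alpha$ makes the state and the representation Lipschitz functions of each other, up to root-mean-square error $O(\sqrt\alpha)$. The bound tolerates distribution mismatch and imperfect state recovery, and the dimension of the cached context does not appear in it. The rate is optimal, one extra coordinate breaks the conclusion, and the Lipschitz constants must enter with exponent $\Theta(n)$. At zero loss, we also obtain the original theorem under weaker hypotheses.

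## 1 Introduction

> *"In the practical use of our intellect, forgetting is as important a function as recollecting."*
> — William James, *The Principles of Psychology*

A representation identifies the state of a video when the state can be read from it and it contains nothing else. Predicting the future rewards the first property. It does not obviously reward the second, because a prediction head can ignore irrelevant details stored beside the state. We call the retention of such details *nuisance leakage*.

Theorem 1 of Shen et al. (2026) establishes both properties for Prospective Forcing, an autoregressive video generator with future prediction heads. It excludes leakage by assuming that the learned heads are injective. Its authors also note that alignment must be exact, that the regularity of the learned model is assumed, and that the KV-cache anchor is left out. The theorem therefore says nothing about a model with positive loss.

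We show that limited width excludes leakage, even at positive loss. At zero loss, the reason is invariance of domain: an $n$-dimensional code for an $n$-dimensional state fills an open set and leaves no direction for a nuisance. This argument needs pointwise control. However, a root-mean-square error $\varepsilon$ on a $d$-dimensional context gives pointwise control only of order $\varepsilon^{2/(d+2)}$. We instead show that each instance of leakage forces a comparable prediction error on a nearby ball of comparable radius. A covering argument then gives a bound linear in $\varepsilon$.

We make three contributions. First, we prove two-sided identifiability at rate $\sqrt\alpha$ for contexts of any length (Theorem 1). Second, we weaken the hypotheses of the exact theorem (Theorem 2). Third, we show that the rate, the width condition, and the order of the Lipschitz exponent are optimal (Theorem 3).

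## 2 Related Work

**Exact identifiability.** The closest result is that of Shen et al. (2026), which combines finite-context recovery (Chen et al., 2024) with a separation condition modeled on Hu and Schennach (2008). Related exact results cover augmented views (von Kügelgen et al., 2021), hierarchical dynamics (Z. Li et al., 2025), and deterministic systems (P. Li et al., 2026). Our Theorem 2 reuses the Fubini argument of Shen et al., together with a rank count in the spirit of Barankin and Katz (1959).

**Approximate identifiability.** Stability is known for nearly isometric mixing (Buchholz and Schölkopf, 2024), bi-Lipschitz decoders (Nelson et al., 2026), and Gaussian latent dynamics (Klindt et al., 2026). These results identify up to smaller transformation groups, but they assume an invertible decoder or observations determined by the state. Zhang et al. (2026) bound worst-case state recovery by worst-case prediction error, which corresponds to part (i) of Theorem 1. We know of no earlier bound like part (ii).

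**Topological tools.** Topology yields lower bounds for continuous encoders (DeVore et al., 1989; Kvalheim and Sontag, 2024). We use the classical homotopy from the degree proof of invariance of domain, and we move balls along cones as in the analysis of John domains (Hajłasz and Koskela, 2000). Our lower bound resembles the modular codes of Sreenivasan and Fiete (2011).

## 3 Preliminaries

We write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$ and use $\mathcal W_2$ for the quadratic Wasserstein distance. Laws compared in $\mathcal W_2$ are assumed to have finite second moments.

**True model.** Fix a time $t$. Let $s=s_t$ be the state, with values in an open set $\mathcal S\subseteq\mathbb R^n$, and let $y=x_{t+2L:t+L}$ be the predictive window of video chunks. The context $u\in\mathbb R^d$ is any finite collection of chunks up to time $t$, so it may include cached and anchor chunks. Let $\Phi(a)$ be the law of $y$ given $s=a$, and let $P(\cdot|u)$ be its law given $u$. The *recovery defect* is
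$$\zeta=\big\|\mathcal W_2(P(\cdot|u),\Phi(s))\big\|_2 .$$
In the model of Shen et al., the Markov property gives $y\perp u\mid s$, and $s=m(u)$ for a recovery map $m$. Hence $\zeta=0$ there.

**Estimated model.** We keep their single-chunk rolling window. An encoder computes $\hat s=\hat m(u)\in\mathbb R^{\hat n}$. The generator outputs $y=\Psi(v,w)$ from backbone velocities $v$ and noise $w$ that is independent of $u$. The heads predict $v$ by $H(\hat s,w)$. The *alignment loss* on the generator's own rollouts is
$$\alpha=\mathbb E|v-H(\hat s,w)|^2 .$$
We do not need their additional feature loss. Let $\hat\Phi(z)$ be the law of $\Psi(H(z,w),w)$.

We call the model *Lipschitz* if, for positive constants, $\hat m$ is $\Lambda_E$-Lipschitz on $\mathbb R^d$, $\hat\Phi$ is $\Lambda_H$-Lipschitz for $\mathcal W_2$, and $\Psi$ is $\Lambda_D$-Lipschitz in $v$.

**Errors.** Let $\hat P$ be the generator's law. We measure *distribution mismatch* by the nested distance (Pflug and Pichler, 2012),
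$$\eta^2=\inf\mathbb E\big[|u-u'|^2+\mathcal W_2^2(P(\cdot|u),\hat P(\cdot|u'))\big],$$
where the infimum is over couplings of a true context $u$ and a generated context $u'$. Observational equivalence gives $\eta=0$. The *prediction error* under the true law is
$$\varepsilon=\big\|\mathcal W_2(\hat\Phi(\hat s),\Phi(s))\big\|_2 .$$

## 4 Theoretical Guarantee

**Theorem 1 (Stable block-wise identifiability).** *Suppose the true model satisfies the following conditions.*

1. *(Cone condition) The state has a positive density $p$ on $\mathcal S$. There are $o\in\mathcal S$, $\rho>0$ and $K,\kappa\ge1$ such that, for all $a\in\mathcal S$ and $\lambda\in(0,1]$, the ball*
$$\bar B\big((1-\lambda)a+\lambda o,\ \lambda R_a\big),\qquad R_a=\max\{\rho,|a-o|/K\},$$
*lies in $\mathcal S$, and $p\ge p(a)/\kappa$ on it.*
2. *(Connected nuisance) We have $u=T(s,\xi)$, where $T$ is $\Lambda_T$-Lipschitz in each argument. The variable $\xi$ is independent of $s$, has a finite second moment, and has a density on an open set $\Xi$ of any finite dimension. It satisfies the Poincaré inequality $\operatorname{Var}h(\xi)\le\mathbb E|\nabla h(\xi)|^2$ for all Lipschitz $h$.*
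3. *(Predictive separation) There is $\gamma>0$ with $\mathcal W_2(\Phi(a),\Phi(a'))\ge\gamma|a-a'|$ for all $a,a'\in\mathcal S$.*

*For a Lipschitz estimated model, put $\Lambda=\max\{1,\sqrt3\,\Lambda_E\Lambda_H\Lambda_T/\gamma\}$. Then*
$$\varepsilon\le\Lambda_D\sqrt\alpha+(1+\Lambda_E\Lambda_H)\eta+\zeta, \tag{1}$$
*and the following statements hold.*

*(i) For any $\hat n$, there is a $(\sqrt3\Lambda_H/\gamma)$-Lipschitz map $\varphi$ with*
$$\|s-\varphi(\hat s)\|_2\le\sqrt3\,\varepsilon/\gamma .$$

*(ii) If $\hat n\le n$, the map $\psi(a)=\mathbb E\,\hat m(T(a,\xi))$ is $\Lambda_E\Lambda_T$-Lipschitz, and*
$$\|\hat s-\psi(s)\|_2\le C\,\Lambda_E\Lambda_T\,\Lambda^{n/2+1}\,\varepsilon/\gamma,$$
*where $C$ depends only on $n$ and $p$.*

*(iii) If $\hat n\le n$ and $\varepsilon=0$, then $\hat n=n$, and $\psi$ is a bi-Lipschitz homeomorphism onto an open set, with inverse $\varphi$.*

**Discussion on assumptions.** All three conditions concern the true process. Condition 1 holds on bounded convex sets when the density is bounded above and away from zero. It holds for the standard Gaussian with $o=0$, $\rho=\sqrt{2n}$, $K=1$ and $\kappa=e^n$, and the proof then gives $C=e^{O(n)}$. It is preserved when $p$ is reweighted by a function bounded above and away from zero.

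For an example of all three conditions, take a stationary standard Gaussian autoregression with coefficient $0<|\mu|<1$. Let $x_t=G(s_{t:t-L},b_t)$, with $G$ Lipschitz and the $b_t$ independent standard Gaussians. Running the chain backward writes all past states as a linear function of $s_t$ and independent innovations, with operator norm at most $1/(1-|\mu|)$. Thus $\Lambda_T\le\sqrt{L+1}\operatorname{Lip}(G)/(1-|\mu|)$ for every context length. If the recovery map $m$ on $L+1$ chunks is Lipschitz, then $\mathbb E[m(y)|s]=\mu^{2L}s$, so we may take $\gamma=|\mu|^{2L}/\operatorname{Lip}(m)$.

Conditions 1–3 are quantitative and do not follow from those of Shen et al. The next theorem needs none of them.

**Theorem 2 (Exact block-wise identifiability).** *Let $\mathcal U\subseteq\mathbb R^d$ be open, let $m:\mathcal U\to\mathcal S$ be a surjective $C^r$ submersion with $r\ge1$, and let $\Phi$ be injective. Let $\hat n\le n$ and*
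$$\hat\Phi(\hat m(u))=\Phi(m(u))\quad\text{for Lebesgue-almost every }u\in\mathcal U. \tag{2}$$
*Suppose further that:*

1. *(Regularity) Either (a) $\hat m$ is $C^r$, or (b) $\hat m$ is continuous and $\Phi,\hat\Phi$ are weakly continuous.*
2. *(Connectivity) Either the fibers of $m$ are connected, or $\hat\Phi$ is injective on $\hat m(\mathcal U)$.*

*Then $\hat n=n$, and $\hat m=\psi\circ m$ on $\mathcal U$ for a map $\psi$. In case (b), $\psi$ is a homeomorphism onto an open set. In case (a), $\psi$ is $C^r$ and restricts to a diffeomorphism of the dense open set $\{\det D\psi\ne0\}$ onto its image. This set is all of $\mathcal S$ if $\hat m$ has full rank.*

Under the hypotheses of Shen et al., both sides of (2) equal the law of $y$ given $u$. Moreover, $\hat m$ is a $C^3$ submersion and $\hat\Phi$ is injective. Their theorem is therefore a special case, with $\varphi=\psi^{-1}$. Continuity of $\hat m$ alone would not suffice, since a continuous real function on $\mathbb R^d$ can be injective almost everywhere (Denny, 1964).

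Stability also holds in this setting, without a cone condition or a global map $T$.

**Corollary 1 (Local stability).** *Let $s=m(u)$, where $m:\mathcal U\to\mathcal S$ is a surjective $C^1$ submersion with connected fibers and $u$ has an almost everywhere positive density on $\mathcal U$. Consider Lipschitz models with $\hat n=n$ and fixed $\Lambda_E,\Lambda_H$.*

*(i) Let $\Phi$ be injective and $\mathcal W_2$-continuous. Every sequence of models with $\varepsilon\to0$ has a subsequence whose encoders, after translation, converge locally uniformly to $\psi\circ m$. Here $\psi$ is a homeomorphism onto an open set.*

*(ii) Let the density be locally bounded above and away from zero, and let condition 3 of Theorem 1 hold on each compact subset of $\mathcal S$, with $\gamma$ depending on the subset. For every compact $\mathcal K\subset\mathcal U$ there is $C$ such that every model admits $C$-Lipschitz maps $\varphi,\psi$ with*
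$$\|(s-\varphi(\hat s))\mathbf 1_{u\in\mathcal K}\|_2+\|(\hat s-\psi(s))\mathbf 1_{u\in\mathcal K}\|_2\le C\varepsilon .$$

## 5 Sharpness

Let $\mathrm{Rec}=\inf_\varphi\|s-\varphi(\hat s)\|_2$ and $\mathrm{Leak}=\inf_\psi\|\hat s-\psi(s)\|_2$, with infima over all measurable maps.

**Theorem 3 (Lower bounds).** *For each $n$, there is a process that satisfies the true-model conditions of both Theorem 1 and Shen et al., and that admits the following Lipschitz models with $\eta=\zeta=0$ and $\Lambda_D=1$.*

*(i) (Rate) For each $\tau\in(0,1/2]$, a model with $\hat n=n$, $\Lambda_E,\Lambda_H\le2$, $\alpha\le\tau^2$, and $\mathrm{Rec},\mathrm{Leak}\ge\tau/5$.*

*(ii) (Width) A model with $\hat n=n+1$, $\alpha=0$, and $\mathrm{Leak}=1/\sqrt{12}$.*

*(iii) (Lipschitz exponent) For $n\ge18$, a sequence of models with $\hat s\in[0,3]^n$, $\Lambda\to\infty$, $\alpha\to0$, and*
$$\mathrm{Leak}\ \ge\ \sqrt{n/12}\ \ge\ c_n\,\Lambda_E\,\Lambda^{n/9-2}\sqrt\alpha$$
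*for some $c_n>0$.*

*Finally, if only the nuisance law is changed, to one with disconnected support, there is a Lipschitz model with $\hat n=n$, $\alpha=\eta=\zeta=0$, and $\mathrm{Leak}=1$.*

By part (iii), the best exponent of $\Lambda$ lies between $n/9-2$ and $n/2+1$. The same part shows that, without control of the Lipschitz constants, vanishing loss need not reduce leakage at all.

## 6 Conclusion

Approximate future prediction makes a Lipschitz representation retain the state. When the representation is no wider than the state, it also discards connected nuisance variation, at the same optimal rate. **Limitations.** The width condition applies to a bottleneck and not to wide backbone features. We do not treat rolling windows with several chunks, relate identifiability to drift, or determine the leading constant in the exponent of $\Lambda$.

## A Proof of Theorem 1

We first construct the readout $\varphi$ and then bound the leakage. We use the following classical facts.

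- **Kirszbraun's theorem** (Valentine, 1945). A Lipschitz map from a subset of a Hilbert space to $\mathbb R^n$ extends to the whole space with the same constant.
- **Brouwer degree** (Deimling, 1985, Chapter 1). The degree $\deg(F,B,z)$ is invariant under deformations of $F$ and $z$ that keep $z\notin F(\partial B)$. If it is nonzero, then $z\in F(B)$. By Borsuk's theorem, an odd continuous map on a centered ball with no boundary zero has odd degree at $0$.
- **Invariance of domain** (same source). A continuous injection from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is an open map.
- **The Hardy–Littlewood inequality** (Stein and Shakarchi, 2005, Chapter 3). Let $A,A'\subseteq\mathbb R^n$ be measurable. If each point of $A'$ is the center of a ball $B$ with $|A\cap B|\ge\theta|B|$, then $|A'|\le3^n|A|/\theta$.

**Lemma 1 (Lipschitz readout).** *Let $(a_\omega,z_\omega,d_\omega)_{\omega\in\Omega}$ be any family in $\mathbb R^n\times\mathbb R^{\hat n}\times[0,\infty)$ such that*
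$$|a_\omega-a_{\omega'}|\le A|z_\omega-z_{\omega'}|+d_\omega+d_{\omega'} .$$
*Then there is a $\sqrt3A$-Lipschitz map $g:\mathbb R^{\hat n}\to\mathbb R^n$ with $|g(z_\omega)-a_\omega|\le\sqrt3\,d_\omega$ for all $\omega$.*

*Proof.* Put $Z_\omega=(Az_\omega,d_\omega\mathbf 1_\omega)\in\mathbb R^{\hat n}\oplus\ell^2(\Omega)$. By Cauchy–Schwarz, $|a_\omega-a_{\omega'}|\le\sqrt3|Z_\omega-Z_{\omega'}|$. So $Z_\omega\mapsto a_\omega$ is well defined and has a $\sqrt3$-Lipschitz extension $\tilde g$. Take $g(z)=\tilde g(Az,0)$. ∎

**Lemma 2 (Odd degree).** *Let $F:\bar B(c,r)\to\mathbb R^n$ be continuous, with $F(x)\ne F(x')$ whenever $|x-x'|\ge r/2$. Then $\deg(F,B(c,r),F(x))$ is odd whenever $|x-c|\le r/2$.*

*Proof.* For $\lambda\in[0,1]$, the map $z\mapsto F(c+z)-F(c-\lambda z)$ has no zero on $|z|=r$. It is odd at $\lambda=1$, which proves the claim for $x=c$. As $x$ moves within $\bar B(c,r/2)$, the point $F(x)$ avoids $F(\partial B(c,r))$, so the degree does not change. ∎

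**Lemma 3 (Invariance of domain in mean square).** *Let $s,\xi$ be as in conditions 1 and 2. Let $F:\mathcal S\times\Xi\to\mathbb R^n$ be $1$-Lipschitz in each argument, and let $g:\mathbb R^n\to\mathbb R^n$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Then*
$$\big\|F(s,\xi)-\mathbb E[F(s,\xi)|s]\big\|_2\le C_0\,\Lambda^{n/2+1}\,\big\|g(F(s,\xi))-s\big\|_2,$$
*where $C_0$ depends only on $n$ and $p$.*

*Proof.* Write $F_b=F(\cdot,b)$ and $e_b(a)=|g(F_b(a))-a|$, and put $\bar e=\|e_\xi(s)\|_2$. Each $e_b$ is $2\Lambda$-Lipschitz, and
$$|a-a'|\le e_b(a)+e_{b'}(a')+\Lambda|F_b(a)-F_{b'}(a')|. \tag{3}$$
Let $r_*=\rho/2$. Call a pair $(b,b')$ *linked* if $F_{b'}(o)=F_b(x)$ for some $x$ with $|x-o|\le r_*/2$. This is a closed condition.

**Step 1: linked pairs are close in mean square.** Fix a linked pair, and put $\delta=|F_b-F_{b'}|$ and $E=\max\{e_b,e_{b'}\}$. We show that
$$\int\delta^2p\le C_1\Lambda^n\int E^2p,\qquad C_1=1600K^2\kappa(192K)^n. \tag{4}$$

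Fix $a$ with $\delta(a)>0$. Set $a_\lambda=(1-\lambda)a+\lambda o$ and $r_\lambda=\lambda R_a/2$, so that $r_1\ge r_*$. We claim that some $\lambda\in(0,1]$ satisfies
$$\delta(a_\lambda)\le r_\lambda\qquad\text{and}\qquad\max_{\bar B(a_\lambda,r_\lambda)}E\ge r_\lambda/4. \tag{5}$$

Since the pair is linked, $\delta(o)\le r_*/2\le r_1$. Thus $\lambda=1$ works unless $E<r_1/4$ on $\bar B(o,r_1)$. In that case, (3) shows that Lemma 2 applies to $F_b$ on this ball. As the pair is linked, $\deg(F_b,B(o,r_1),F_{b'}(o))$ is odd. Consider the homotopy
$$G_\lambda(z)=F_b(a_\lambda+r_\lambda z)-F_{b'}(a_\lambda),\qquad|z|\le1,\quad\lambda\in[0,1].$$
The map $G_1$ has odd degree at $0$. The map $G_0$ is a nonzero constant and has degree zero. Hence $G_\lambda(z)=0$ for some $\lambda>0$ and $|z|=1$. For this $\lambda$, the Lipschitz bound on $F_b$ gives $\delta(a_\lambda)\le r_\lambda$, and (3) gives $r_\lambda\le2\max_{\bar B(a_\lambda,r_\lambda)}E$. This proves (5).

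Write $r=r_\lambda$. We have $|a-a_\lambda|\le2Kr$, and $\delta$ is $2$-Lipschitz, so $\delta(a)\le5Kr$. Let $D$ be the ball of radius $r/(16\Lambda)$ about a maximizer in (5). Then $E\ge r/8$ on $D$. Also $D\subseteq\bar B(a_\lambda,2r)$, where $p\ge p(a)/\kappa$ by condition 1. Therefore
$$E^2p\ge\frac{\delta(a)^2p(a)}{1600K^2\kappa}\quad\text{on }D.$$
The ball $D$ lies in $B(a,4Kr)$ and fills a fraction $(64K\Lambda)^{-n}$ of it. For every $\tau>0$, the Hardy–Littlewood inequality gives
$$\big|\{\delta^2p>\tau\}\big|\le(192K\Lambda)^n\,\big|\{1600K^2\kappa E^2p>\tau\}\big|.$$
Integrating over $\tau$ proves (4).

**Step 2: most pairs are linked.** Let $B_*=B(o,r_*)$. Call $b$ *good* if $e_b<r_*/4$ on $\bar B_*$, and let $\beta$ be the probability that $\xi$ is not good.

Put $q=\mathbb P(s\in B(o,\rho))$. Condition 1 with $\lambda=1$ gives $p\ge\kappa^{-1}\sup p$ on $B(o,\rho)$. So a sub-ball of radius $\theta\rho$ has probability at least $\theta^nq/\kappa$. If $b$ is not good, then $e_b\ge\rho/16$ on a sub-ball of radius $\rho/(32\Lambda)$. Markov's inequality yields
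$$\beta\le\frac{256\,\kappa\,(32\Lambda)^n}{q\rho^2}\,\bar e^2. \tag{6}$$

Let $d_*=\rho/(4\Lambda)$. Join good points $b',b''$ when $|F_{b'}(o)-F_{b''}(o)|\le d_*$, and call the connected components of this graph *classes*. We show that any two points of one class are linked.

For good $b,b'$, inequality (3) shows that $F_{b'}(o)$ is at distance greater than $d_*$ from $F_b(\partial B_*)$. Thus $\deg(F_b,B_*,F_{b'}(o))$ is unchanged when $b'$ moves along an edge. By Lemma 2 it is odd at $b'=b$, and hence throughout the class of $b$. For such $b'$ we get $F_{b'}(o)=F_b(x)$ with $x\in B_*$, and (3) gives $|x-o|<r_*/2$, as required.

Let $Z_j$ be the image of class $j$ under $b\mapsto F_b(o)$. These subsets of $\mathbb R^n$ are at mutual distance at least $d_*$, so there are countably many. Define
$$h_j(b)=\big(1-2\operatorname{dist}(F_b(o),Z_j)/d_*\big)_+ .$$
Each $h_j$ is $(2/d_*)$-Lipschitz, and at most one is nonzero at any point. On good points, $h_j$ is the indicator of class $j$. Since $0$ and $1$ are its extreme values, $\nabla h_j=0$ almost everywhere on $\{h_j\in\{0,1\}\}$. Hence $\sum_j\mathbb E|\nabla h_j(\xi)|^2\le4\beta/d_*^2$.

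Let $\xi'$ be an independent copy of $\xi$. The Poincaré inequality gives
$$\mathbb P(\xi,\xi'\text{ are good and in different classes})\le\tfrac12\sum_j\mathbb E\big(h_j(\xi)-h_j(\xi')\big)^2=\sum_j\operatorname{Var}h_j(\xi)\le\frac{4\beta}{d_*^2}.$$
Adding $2\beta$ and using (6), we obtain
$$\mathbb P\big((\xi,\xi')\text{ is not linked}\big)\le C_2\Lambda^{n+2}\bar e^2,\qquad C_2=\Big(2+\frac{64}{\rho^2}\Big)\frac{256\,\kappa\,32^n}{q\rho^2}. \tag{7}$$

**Step 3: the remaining pairs.** Let $\Delta(b,b')=\|F_b(s)-F_{b'}(s)\|_2$. By (4) and (7),
$$\mathbb E\min\{\Delta(\xi,\xi'),1\}^2\le V:=(2C_1+C_2)\Lambda^{n+2}\bar e^2 .$$
By Fubini, there is $b_0$ such that $h=\Delta(\cdot,b_0)$ satisfies $\mathbb E\min\{h(\xi),1\}^2\le V$. The function $h$ is $1$-Lipschitz. Let $\ell$ be the left side of the lemma. Conditional means minimize squared error, so $\ell^2\le\mathbb Eh^2$.

Suppose $V\le1/2$, and put $f=(h-1)_+$. Then $\mathbb P(f>0)\le V\le1/2$, so $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$. It follows that
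$$\mathbb Ef^2\le2\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2\le2\,\mathbb P(f>0)\le2V.$$
Since $h=\min\{h,1\}+f$, we get $\ell^2\le6V$.

If $V>1/2$, the Poincaré inequality for each coordinate of $F(a,\cdot)$ gives $\ell^2\le n\le2nV$. In both cases the lemma holds with $C_0^2=6n(2C_1+C_2)$. ∎

**Proof of Theorem 1.** Given a generated context $u'$, the outputs $\Psi(v,w)$ and $\Psi(H(\hat m(u'),w),w)$ form a coupling of $\hat P(\cdot|u')$ and $\hat\Phi(\hat m(u'))$. So the distance between these laws has $L^2$ norm at most $\Lambda_D\sqrt\alpha$. Couple $u'$ with $u$, and apply the triangle inequality along
$$\hat\Phi(\hat m(u)),\quad\hat\Phi(\hat m(u')),\quad\hat P(\cdot|u'),\quad P(\cdot|u),\quad\Phi(s).$$
Taking $L^2$ norms and the infimum over couplings proves (1).

For $\omega=(a,b)\in\mathcal S\times\Xi$, put $a_\omega=a$, $z_\omega=\hat m(T(a,b))$ and $d_\omega=\mathcal W_2(\hat\Phi(z_\omega),\Phi(a))/\gamma$. Condition 3 gives the hypothesis of Lemma 1 with $A=\Lambda_H/\gamma$. The resulting map $\varphi$ proves (i).

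For (ii), pad $\hat m$ with zeros to reach $n$ coordinates, and let $\varphi$ ignore the added ones. Apply Lemma 3 to $F=\hat m\circ T/(\Lambda_E\Lambda_T)$ and $g(z)=\varphi(\Lambda_E\Lambda_Tz)$, and use (i). The map $\psi$ is an average of $\Lambda_E\Lambda_T$-Lipschitz maps.

If $\varepsilon=0$, then $\varphi\circ\psi=\mathrm{id}$ almost everywhere on $\mathcal S$, and hence everywhere by continuity. So $\psi$ is bi-Lipschitz. Its padded image is open by invariance of domain, which forces $\hat n=n$. ∎

## B Proofs of Theorem 2 and Corollary 1

By a *chart* we mean a $C^r$ diffeomorphism $\chi$ from $V\times(0,1)^{d-n}$ onto an open subset of $\mathcal U$, where $V$ is an open cube and $m(\chi(a,b))=a$. We require that $\chi$ extend diffeomorphically into $\mathcal U$ on a neighborhood of the closure of its domain. By the submersion theorem, every point lies in arbitrarily small charts.

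**Proof of Theorem 2.** Let $\mathcal U_0$ be a set of full measure on which (2) holds. Since $\Phi$ is injective,
$$\hat m(u)=\hat m(u')\ \Longrightarrow\ m(u)=m(u')\qquad(u,u'\in\mathcal U_0). \tag{8}$$
We first show that $\hat n=n$ and that $\hat m(\chi(a,b))$ does not depend on $b$.

In case (a), let $\mathcal G$ be the set of points near which $D\hat m$ has constant rank. It is open and dense, because the rank is bounded and lower semicontinuous. Near a point of $\mathcal G$, the constant rank theorem gives $C^1$ coordinates $(c,c')$ in which $\hat m$ depends only on $c$ and the $c'$ directions span $\ker D\hat m$. By (8) and Fubini, $m(c,\cdot)$ is almost everywhere constant for almost every $c$. By continuity, $m$ does not depend on $c'$. Thus $\ker D\hat m\subseteq\ker Dm$ on $\mathcal G$, and
$$n\le\operatorname{rank}D\hat m\le\hat n\le n .$$
So the two kernels agree on $\mathcal G$. In any chart, $\partial_b(\hat m\circ\chi)$ therefore vanishes on a dense set, and hence everywhere.

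In case (b), continuity extends (2) and (8) to all of $\mathcal U$. Pad $\hat m$ with zeros. For fixed $b_0$, the map $a\mapsto\hat m(\chi(a,b_0))$ is continuous and injective. Its image is therefore open, and $\hat n=n$. For fixed $a$ and $b$ near $b_0$, the point $\hat m(\chi(a,b))$ lies in this image, so it equals some $\hat m(\chi(a',b_0))$. By (8), $a'=a$. Thus $\hat m(\chi(a,\cdot))$ is locally constant, and hence constant.

In each chart we now have $\hat m=\psi_\chi\circ m$, where $\psi_\chi$ is $C^r$ in case (a) and continuous in case (b). If the fibers are connected, $\hat m$ is constant on each fiber, so the maps $\psi_\chi$ agree on overlaps. If instead $\hat\Phi$ is injective, (2) and Fubini show that they agree almost everywhere on overlaps, and hence everywhere. They therefore define a global map $\psi$.

In case (b), $\psi$ is injective by (8), and invariance of domain finishes the proof.

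In case (a), the open set $\mathcal S'=\{\det D\psi\ne0\}$ contains the dense set $m(\mathcal G)$. It equals $\mathcal S$ if $\hat m$ has full rank. By (8) and Fubini, $\psi$ is injective on a set $\mathcal S_0$ of full measure. Suppose two distinct points of $\mathcal S'$ had the same image. The inverse function theorem would give a diffeomorphism $\sigma$ between disjoint neighborhoods of them with $\psi\circ\sigma=\psi$. Since $\sigma$ preserves null sets, some $x$ would have $x,\sigma(x)\in\mathcal S_0$, a contradiction. So $\psi$ is an injective local diffeomorphism on $\mathcal S'$. ∎

**Proof of Corollary 1.** Translate each encoder to vanish at a fixed point, and shift its heads accordingly.

(i) By Arzelà–Ascoli, a subsequence $\hat m_j$ converges locally uniformly to a continuous map $f$. The functions $\mathcal W_2(\hat\Phi_j(\hat m_j(u)),\Phi(m(u)))$ are equicontinuous and tend to zero in $L^2$ for a law of full support. They therefore tend to zero pointwise. Consequently,
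$$\mathcal W_2(\Phi(m(u)),\Phi(m(u')))\le\Lambda_H|f(u)-f(u')|,$$
so $f$ satisfies (8) everywhere. With connected fibers, this property and continuity are all that case (b) above used.

(ii) We use finitely many charts, chosen below independently of the model. Their images under $m$ lie in a compact subset of $\mathcal S$. Lemma 1, applied on their union, gives $\varphi$ and the first bound. In each chart the law of $u$ is comparable to the uniform measure. So Lemma 3, applied to a rescaling of $\hat m\circ\chi$, gives a $C$-Lipschitz map $\psi_\chi$ such that $\hat m-\psi_\chi\circ m$ has $L^2$ norm at most $C\varepsilon$ on the chart. When $d=n$, this step is trivial.

Fix $a\in m(\mathcal K)$, and cover $\mathcal K\cap m^{-1}(a)$ by finitely many charts that meet it. Call two charts adjacent if they share a point of $m^{-1}(a)$. The fiber is a connected manifold, so adding finitely many charts along paths makes the adjacency graph connected.

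The intersection of adjacent charts contains a smaller chart over a neighborhood of $a$. On that neighborhood, their maps $\psi_\chi$ differ by at most $C\varepsilon$ in $L^2$. Choose a neighborhood $N_a$ of $a$ inside all these neighborhoods and all the base cubes, so small that the charts cover $\mathcal K\cap m^{-1}(N_a)$. Any one of the maps $\psi_\chi$ then has error at most $C\varepsilon$ on this set.

Finally, cover $m(\mathcal K)$ by finitely many $N_a$, and combine the corresponding maps by a fixed smooth partition of unity. These maps are bounded and Lipschitz uniformly over models, so the resulting $\psi$ has the required properties. ∎

## C Proof of Theorem 3

**The process.** Let the coordinates of $s_t\in(0,1)^n$ be independent stationary Markov chains with transition density $1+\frac12(2a-1)(2a'-1)$. Each chain is reversible with uniform marginal. Its conditional quantile function $\Gamma(a,w)$ is $\frac12$-Lipschitz in $a$ and $2$-Lipschitz in $w$ on $[0,1]^2$. Its conditional mean is affine in $a$ with slope $1/6$.

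Let $x_t=(s_t,b_t)$, with independent $b_t$ uniform on $(0,1)$. Take $L=1$ and $u=(x_t,x_{t-1})$, and write $b=b_t$. Condition 1 holds on the cube. By reversibility, condition 2 holds with $\Lambda_T=2$ and $\xi$ uniform on a unit cube. Comparing means gives condition 3 with $\gamma=1/6$. All densities are positive and $m$ is a coordinate projection, so the conditions of Shen et al. hold too.

Iterating $\Gamma$ writes $y=G(s,w)$, with $G$ being $1$-Lipschitz in $s\in[0,1]^n$. Let the backbone output $v=G(s,w)$, and let $\Psi(v,w)=v$. For a Lipschitz map $g$ into $[0,1]^n$, use the heads $H(z,w)=G(g(z),w)$. Then
$$\eta=\zeta=0,\qquad\Lambda_H\le\operatorname{Lip}(g),\qquad\sqrt\alpha\le\|g(\hat s)-s\|_2 .$$

**Rate.** Take $\hat s=s+\tau be_1$, and let $g$ be the projection onto the cube. Then $\alpha\le\tau^2$ and $\mathrm{Leak}=\tau/\sqrt{12}$. The event $\hat s_1\in(\tau,1)$ has probability $1-\tau$. On this event, the first coordinate of $s$ given $\hat s$ is uniform on an interval of length $\tau$. Hence $\mathrm{Rec}^2\ge\tau^2/24$.

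**Width.** Take $\hat s=(s,b)$, and let $g$ drop $b$ and project onto the cube.

**Connectivity.** Let $b_t$ be uniform on $(0,1)\cup(2,3)$, and take $\hat s=s+2\cdot\mathbf 1_{b>2}\,e_1$. The encoder and the exact decoder are Lipschitz on their supports, so both extend. Then $\alpha=0$ and $\mathrm{Leak}=1$.

**Lipschitz exponent.** We force certain digits of the encoded state to be zero with high probability, and use them to carry $b$. Put $k=\lfloor(n-2)/3\rfloor$ and $J=(k+1)^2$. For a large integer $M$, put $Q=M^k$ and $X=M^J$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Implicit constants below depend only on $n$.

*Step 1: a direction.* There is $\nu\in[1,2]^n$ such that
$$\max_{i\in I}\langle\lambda\nu_i\rangle\ge2/M\quad\text{for all }\lambda\in[1,Q]\text{ and all }I\subseteq\{1,\dots,n\}\text{ with }|I|=k+2. \tag{9}$$
It suffices to have the bound $3/M$ at the points of $[1,Q]\cap M^{-1}\mathbb Z$, since every $\lambda$ is within $1/(2M)$ of one of them. There are at most $QM$ such points. For uniform $\nu$ and fixed $\lambda\ge1$, the events $\langle\lambda\nu_i\rangle<3/M$ are independent, each with probability at most $12/M$. The probability of any failure is at most
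$$QM\,2^n(12/M)^{k+2}=2^n12^{k+2}/M,$$
which is less than one for large $M$.

*Step 2: the encoder.* Let $\mathcal C$ be the set of $x\in[0,1)$ such that $Q^jx$ has fractional part below $1/M$ for $j=1,\dots,J$. This fixes $J$ digits in base $M$, so $|\mathcal C|=1/X$. Let $\theta$ be the quantile function of the density
$$(1-X^{-2})X\mathbf 1_{\mathcal C}+X^{-2}\quad\text{on }[0,1],$$
extended by the identity outside $[0,1]$. The density lies in $[X^{-2},X]$, so $\theta$ is $X^2$-Lipschitz and $\theta^{-1}$ is $X$-Lipschitz. Applying $\theta$ coordinatewise, define
$$\hat s=\theta(s)+b\nu .$$
For large $M$ we may take $\Lambda_E=2X^2$. Also $\hat s\in[0,3]^n$ and $\mathrm{Leak}=|\nu|/\sqrt{12}\ge\sqrt{n/12}$.

Call $a$ *typical* if $\theta(a_i)\notin\mathcal C$ for at most $k$ indices $i$. The probability that $s$ is not typical is at most $2^nX^{-2(k+1)}$.

*Step 3: the decoder.* Let $z=\theta(a)+b\nu$ and $z'=\theta(a')+b'\nu$, with $a,a'$ typical, and put $\Delta=|b-b'|$. Suppose $\Delta\ge Q^{-J}=X^{-k}$. Choose $j\in\{1,\dots,J\}$ with $Q^j\Delta\in[1,Q)$.

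At least $n-2k\ge k+2$ indices satisfy $\theta(a_i),\theta(a_i')\in\mathcal C$. For these, $\langle Q^j(\theta(a_i)-\theta(a'_i))\rangle<1/M$. By (9), one of them has $\langle Q^j\Delta\nu_i\rangle\ge2/M$, and hence $Q^j|z_i-z_i'|\ge1/M$. This gives $\Delta\le QM|z-z'|$.

For all values of $\Delta$ we therefore have $\Delta\le QM|z-z'|+X^{-k}$. It follows that
$$|a-a'|\le X\big(|z-z'|+2\sqrt n\,\Delta\big)\le3\sqrt n\,XQM\,|z-z'|+2\sqrt n\,X^{1-k}.$$
Apply Lemma 1 with $d_\omega=\sqrt nX^{1-k}$ at typical states and $d_\omega=\sqrt n$ at the others, and then project onto the cube. We obtain a map $g$ with
$$\operatorname{Lip}(g)\le\Lambda_H:=3\sqrt{3n}\,XQM,\qquad\sqrt\alpha\le\|g(\hat s)-s\|_2\lesssim X^{1-k}.$$

*Step 4: the exponent.* Since $QM=X^{1/(k+1)}$, we have $\Lambda\asymp X^{3+1/(k+1)}$. From $k\ge(n-4)/3$ we get $n/9-2\le(k-4)/3$, and so $\Lambda^{n/9-2}\lesssim X^{k-3}$. Therefore
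$$\Lambda_E\,\Lambda^{n/9-2}\sqrt\alpha\lesssim X^2X^{k-3}X^{1-k}=1 .$$
Letting $M\to\infty$ completes the proof. ∎
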